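\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}

\title{Content Moderation and the Value of Imperfect Technology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Yildirim, and Zhang conclude from a numerical search that an ad-supported social media platform may prefer an inaccurate moderation technology, whereas a subscription platform and a social planner prefer a perfect one. For their technology, which errs at the same rate on every post, we prove this conclusion for every user distribution with a positive density and every continuous, nonnegative, nondecreasing posting utility. We also find the exact condition under which the ad-supported platform prefers errors. The conclusion for subscription reverses when errors come from a noisy score: with a Lipschitz posting utility and a density bounded above and away from zero, every sufficiently small amount of Gaussian noise strictly raises profit. No removal rule, however, more than doubles subscription profit. In the original market, with uniform users and linear posting utility, the best bound on this factor is exactly $4/e$, while the corresponding factor under advertising is unbounded. For concave posting utility, we derive the form of a profit-maximizing rule and show that no rule gives the planner more than perfect technology does.

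\bigskip
\noindent\textbf{keywords:} content moderation, revenue models, classification errors, randomized enforcement
\end{abstract}

\section{Introduction}

Automated moderation makes mistakes. It deletes posts that comply with a platform's standards and leaves up posts that violate them. A regulator who observes these mistakes needs to know whether the platform is trying to eliminate them. If it is, progress in classification will solve the problem. If the mistakes are profitable, they will persist even when accuracy becomes free.

Liu, Yildirim, and Zhang (2021, 2022), henceforth LYZ, tie the answer to the platform's source of revenue.\footnote{Proposition numbers and descriptions of proofs refer to the 2021 arXiv version. We have not examined the online appendix of the journal version.} Their Proposition 6 states that an ad-supported platform may choose an imperfect technology when users suffer little from having a post removed, and that a subscription platform always chooses a perfect one. Their Proposition 8 places the social planner on the side of the subscription platform. Both propositions are verified on a finite grid of parameters, for uniformly distributed users and linear posting utility. Both also concern one family of technologies, which we call \emph{flat errors}: every post is misclassified with the same probability, however far it lies from the platform's standard.

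We ask three questions. First, can these conclusions be proved, and how small must the cost of removal be? Second, do they survive other kinds of error? Third, how much can a platform gain from imperfect enforcement if it may use any removal rule at all?

For flat errors, we prove the LYZ conclusions for any positive density of users and any continuous, nonnegative, nondecreasing posting utility. An ad-supported platform that does not already cover the market prefers some error if and only if the cost of removal is below a cutoff, for which we give a formula. A subscription platform never gains from flat errors, although outside the uniform case its profit need not rise with every improvement in accuracy.

The answer to the second question is negative. Suppose the platform scores each post with additive noise and removes the posts whose score is too high. Under regularity conditions that hold in the LYZ market with normal or logistic noise, a subscription platform strictly prefers every sufficiently small positive noise level to none. The revenue model therefore does not determine whether a platform wants errors.

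It does determine how much errors can be worth, and this is our main result. No removal rule more than doubles subscription profit. In the LYZ market, no rule multiplies it by more than $4/e\approx1.47$, and this constant is best possible. In the same market there is no bound under advertising. The planner gains nothing from any rule as long as posting utility is concave. Table \ref{tab} collects the results for the LYZ market.

\begin{table}[h]
\centering
\caption{Best attainable payoff relative to perfect technology (uniform users, linear posting utility)}\label{tab}
\begin{tabular}{lll}
\toprule
 & Flat errors & All removal rules\\
\midrule
Advertising & above $1$ exactly when $c<c^A$; at most $2$ & always above $1$; unbounded\\
Subscription & $1$ & always above $1$; supremum $4/e$\\
Social planner & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The closest work is LYZ. The model is theirs, as is the observation that errors can enlarge the user base by retaining extreme users. Hojati and Nault use the same utility specification to study shadowbanning, which also retains extreme users but does so through their uncertainty about whether the platform hides content. Our users know the rule. Dwork et al.\ (2023) give tight bounds on the community size that interval bans achieve relative to the best possible community. We ask a similar worst-case question in a different model, with randomized removal and prices. Madio and Quinn (2025) study moderation driven by advertisers, and Bao and Liu (2025) study how partial removal of toxic posts affects content creation.

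Deliberate imperfection is also known to pay in other settings. A seller may damage a good in order to price discriminate (Deneckere and McAfee, 1996), and a principal may prefer a noisy test when agents signal strategically (Si and Zhou, 2026). Here there is neither a menu nor a signal. Errors pay because they move surplus from extreme users to the moderate users who read their posts.

Section \ref{s:model} presents the model. Section \ref{s:flat} treats flat errors and Section \ref{s:gen} treats general technologies. Section \ref{s:pol} turns to the planner, and Section \ref{s:con} concludes. All proofs are in the Appendix, and none relies on numerical search.

\section{Model}\label{s:model}

There is a unit mass of users. A user's extremeness $x\in[0,1]$ has distribution $F$ with density $f>0$. If her post survives she receives $u(x)$, where $u\ge0$ is continuous and nondecreasing. If it is removed she loses $c$. She also receives a reading utility $v>0$, less the total extremeness of the surviving posts that are more extreme than her own. As in LYZ, $c>v$. We call such a tuple $(F,u,v,c)$ a \emph{market}, and write
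\[
\delta=c-v>0,\qquad V(x)=u(x)+v,\qquad A(x)=u(x)+c,\qquad M(a,b)=F(b)-F(a).
\]

A \emph{rule} is a measurable function $s:[0,1]\to[0,1]$, where $s(x)$ is the probability that a post at $x$ survives. The platform commits to a rule and a fee $p\ge0$, and users then decide whether to join. If a fraction $\rho(t)$ of the users at $t$ join, the gross utility from joining is
\begin{equation}\label{eq:U}
U(x)=s(x)A(x)-\delta-D(x)=s(x)V(x)-(1-s(x))\delta-D(x),
\end{equation}
where $D(x)=\int_x^1 t\,s(t)\rho(t)\,dF(t)$. The profile $\rho$ is an \emph{equilibrium} if, almost everywhere, $\rho=1$ where $U>p$ and $\rho=0$ where $U<p$. Throughout, we identify profiles that differ on a null set.

\begin{lemma}\label{l:eq}
Every rule and fee have exactly one equilibrium. A profile on $[a,1]$ that satisfies the equilibrium conditions on $[a,1]$ coincides there with this equilibrium.
\end{lemma}

Our results therefore do not depend on equilibrium selection or tie-breaking. Let $N=\int\rho\,dF$ be the size of the user base. Under advertising, $p=0$ and profit is $N$, with revenue per user normalized to one. Under subscription, profit is $pN$. The planner sets $p=0$ and maximizes $\int U\rho\,dF$.

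\emph{Perfect technology} offers the rules $s=\mathbf 1_{[0,y]}$, where $y=1$ means no moderation. For $a\le b$, define
\begin{equation}\label{eq:P}
P(a,b)=V(a)-\int_a^b t\,dF(t).
\end{equation}
This is the utility of the user at $a$ when $[a,b]$ joins and none of its posts is removed. It is continuous, strictly increasing in $a$, and strictly decreasing in $b$. With threshold $y$, the user base is $\{x\le y:P(x,y)\ge p\}$; see Lemma \ref{l:flat} below. The three payoffs are thus
\[
\pi^A(y)=\max_{a\le y:\,P(a,y)\ge0}M(a,y),\qquad
\pi^S(y)=\max_{a\le y}P(a,y)M(a,y),\qquad
W(y)=\int_0^yP(x,y)^+\,dF(x).
\]
Their maxima over $y$ are positive and are denoted by $\pi^{A*}$, $\pi^{S*}$, and $W^*$.

The \emph{baseline market} is that of LYZ: $F$ is uniform, $u(x)=\alpha x$ with $\alpha\ge0$, and $v<\frac12$. In this market,
\begin{equation}\label{eq:base}
P(a,a+n)=v-\tfrac12n^2+a(\alpha-n).
\end{equation}
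By LYZ's Proposition 1, $\pi^{A*}=\sqrt{2v}$ if $\alpha\le\sqrt{2v}$, and otherwise $\pi^{A*}$ equals $\pi^A(1)=1+\alpha-\sqrt{\alpha^2+1-2v}$. In both cases $\pi^{A*}<1$. In their analysis of technology, LYZ also assume $c\le\alpha+2v$ and $\pi^{S*}>\pi^S(1)$, the latter being their condition $\alpha<\alpha^S$. We call these two restrictions the \emph{LYZ range}. We do not impose them, but the examples showing that our baseline bounds are sharp satisfy them.

\section{Content Moderation with Flat Errors}\label{s:flat}

The LYZ technology has an accuracy $k\in[0,\frac12]$, or equivalently an error rate $\eps=\frac12-k$. Given a threshold $y$, it sets $s=1-\eps$ on $[0,y]$ and $s=\eps$ on $(y,1]$. The next lemma extends LYZ's description of the user base to all markets.

\begin{lemma}\label{l:flat}
With flat errors, the user base is the union of a lower segment $[a,y]$ and an upper segment $[b,1]$, where $a\le y\le b$ and either segment may be null. Let $H=\int_b^1t\,dF(t)$. A user at $x$ joins if and only if
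\begin{align}
(1-\eps)P(x,y)-\eps(\delta+H)&\ge p\qquad\text{when }x\le y,\label{eq:low}\\
\eps P(x,1)-(1-\eps)\delta&\ge p\qquad\text{when }x>y.\label{eq:up}
\end{align}
For a user who joins, the left-hand side is her gross utility.
\end{lemma}

Let $\pi^A_k(y)$, $\pi^S_k(y)$, and $W_k(y)$ be the resulting payoffs, with the subscription fee optimized. As in LYZ, moderation can always be switched off. The value of accuracy $k$ under advertising is therefore $\pi_k^{A*}=\max\{\pi^A(1),\sup_y\pi^A_k(y)\}$, and $\pi_k^{S*}$ and $W_k^*$ are defined in the same way.

\subsection{Ad-Supported Platforms}

An ad-supported platform weighs the extreme users that errors bring in against the moderate users they drive out. Suppose $\pi^{A*}<1$, since otherwise nothing can be gained. For $0<m<\pi^A(1)$, let $b_m$ satisfy $M(b_m,1)=m$, and set
\begin{gather*}
H(m)=\int_{b_m}^1t\,dF(t),\qquad R(m)=P(b_m,1),\\
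Q(m)=\max\{P(a,y):a\le y\le b_m,\ M(a,y)=\pi^{A*}-m\}.
\end{gather*}
Here $H(m)$ is the harm done by the most extreme mass $m$ of users, and $R(m)$ is what the last of them would pay for an unmoderated platform. The quantity $Q(m)$ is the largest utility loss that a lower segment can absorb while the total user base stays at $\pi^{A*}$. None of the three depends on $c$.

\begin{proposition}\label{p:ad}
\textbf{(Advertising and the exact cutoff for imperfect technology)}
In every market with $\pi^{A*}<1$, some $k<\frac12$ is strictly more profitable than perfect technology if and only if
\begin{equation}\label{eq:cA}
c<c^A\equiv v+\sup_{0<m<\pi^A(1)}\frac{\sqrt{H(m)^2+4R(m)Q(m)}-H(m)}{2}.
\end{equation}
The cutoff satisfies $v<c^A<u(1)+2v$, and $\pi_k^{A*}\le2\pi^{A*}$ for all $k$. In the baseline market with $\alpha\le r\equiv\sqrt{2v}$,
\[
H(m)=m-\tfrac{m^2}{2},\qquad R(m)=\alpha(1-m)+v-H(m),\qquad Q(m)=rm-\tfrac{m^2}{2}+(1-r)(m+\alpha-r)^+.
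\]
\end{proposition}

Proposition \ref{p:ad} replaces the requirement that $c$ be small with a necessary and sufficient condition. In the baseline market, the cutoff lies strictly inside the interval $(v,\alpha+2v]$ that LYZ consider, so both regimes occur for every $\alpha$ and $v$. For their illustration $\alpha=0.2$ and $v=0.25$, evaluating \eqref{eq:cA} gives $c^A\approx0.36$. This agrees with their finding that errors pay at $c=0.3$ but not at $c=0.5$.

\subsection{Subscription Platforms}

A subscription platform cares about the fee as well as the number of users, and flat errors lower the fee that each segment will pay.

\begin{proposition}\label{p:sub}
\textbf{(Subscription and flat errors)}
\begin{enumerate}
\item[(i)] In every market, for all $k$ and $y$,
\[
\pi^S_k(y)\le(\tfrac12+k)\,\pi^S(y)+(\tfrac12-k)\,\pi^S(1).
\]
Hence $k=\frac12$ is optimal, and it is the only optimal accuracy if $\pi^{S*}>\pi^S(1)$.
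\item[(ii)] There is a market with linear $u$ and nonuniform $F$ in which $\pi^{S*}_k>\pi^{S*}_{k'}$ for some $k<k'$.
\end{enumerate}
\end{proposition}

The lower segment pays at most a fraction $1-\eps$ of what it would pay under perfect moderation. The upper segment pays at most a fraction $\eps$ of what it would pay under no moderation. Because these fractions sum to one, profit is at most an average of two profits that perfect technology already offers. Part (ii) shows that, in general, a preference for perfect accuracy does not imply a preference for each step toward it.

\section{Content Moderation with General Technologies}\label{s:gen}

The averaging argument needs the two survival probabilities to sum to at most one. A classifier that errs mainly on borderline posts does not have this property. We first examine such classifiers and then allow all rules.

\subsection{Noisy Scores and the Incentive for Accuracy}

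Suppose the platform observes the score $x+\sigma Z$ and removes a post when its score exceeds a threshold $y\in\mathbb R$ of the platform's choosing. If $Z$ has distribution function $G$, the rule is $s(x)=G((y-x)/\sigma)$. Perfect technology corresponds to $\sigma=0$.

\begin{proposition}\label{p:noise}
\textbf{(Small noise raises profit under both revenue models)}
Let $u$ be Lipschitz and let $f$ be bounded above and away from zero. Let $Z$ have a finite mean and a continuous, positive density on $\mathbb R$. There are $\beta,\sigma_0>0$ such that, for every $\sigma\in(0,\sigma_0)$, a subscription platform can earn at least $\pi^{S*}+\beta\sigma$ and, if $\pi^{A*}<1$, an ad-supported platform can earn at least $\pi^{A*}+\beta\sigma$.
\end{proposition}

Under perfect technology, users just below the threshold keep a strictly positive surplus. They will stay even if some of their posts are deleted. Those deletions improve the feed of the marginal user, whose own posts are too far from the threshold to face much risk. The platform can then charge more or admit more users. The argument works for every $c>v$. In particular, the cutoff in Proposition \ref{p:ad} is also a feature of flat errors.

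\subsection{The Most Profitable Technology}

The same reasoning suggests deleting each user's posts until her surplus is gone. For $a\le b$, define the \emph{graded rule}
\begin{equation}\label{eq:graded}
s_{a,b}(x)=
\begin{cases}
1&\text{if }x<a,\\[2pt]
\dfrac{A(a)}{A(x)}\exp\Big(-\displaystyle\int_a^x\frac{t}{A(t)}\,dF(t)\Big)&\text{if }a\le x\le b,\\[8pt]
0&\text{if }x>b,
\end{cases}
\end{equation}
and let
\[
\hat P(a,b)=A(a)\exp\Big(-\int_a^b\frac{t}{A(t)}\,dF(t)\Big)-\delta.
\]
We write $\hat\pi^A$ and $\hat\pi^S$ for the suprema of profit over all rules and, under subscription, all fees.

\begin{proposition}\label{p:opt}
\textbf{(Optimal removal rule)}
Suppose $x/A(x)$ is nondecreasing, as it is whenever $u$ is concave. Then
\[
\hat\pi^A=\max_{a\le b:\,\hat P(a,b)\ge0}M(a,b),\qquad
\hat\pi^S=\max_{a\le b}\hat P(a,b)M(a,b).
\]
Each value is attained by the graded rule at a maximizing pair $(a,b)$, with fee $\hat P(a,b)$ under subscription.
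\end{proposition}

The choice among all rules thus reduces to the problem under perfect technology, with $\hat P$ in place of $P$. Since $s_{a,b}$ is nonincreasing, the platform can implement it by comparing each post with a randomly drawn threshold.

\subsection{Revenue Models and the Value of Errors}

We can now measure how much each revenue model can gain by abandoning perfect technology.

\begin{proposition}\label{p:main}
\textbf{(Value of imperfect technology)}
\begin{enumerate}
\item[(i)] In every market, $\hat\pi^S\le2\,\pi^{S*}$.
\item[(ii)] In the baseline market, $\pi^{S*}<\hat\pi^S\le\frac4e\,\pi^{S*}$. The constant $4/e$ cannot be lowered, even within the LYZ range.
\item[(iii)] In the baseline market, $\hat\pi^A>\pi^{A*}$. The ratio $\hat\pi^A/\pi^{A*}$ is unbounded, even within the LYZ range.
\end{enumerate}
\end{proposition}

To see why the revenue models differ, consider a user most of whose posts are deleted. She does little harm, and when $c$ is close to $v$ she is still willing to join a free platform. An ad-supported platform counts her as a full user and can accommodate a great many like her. But she will pay almost nothing, so a subscription platform can enroll her only by cutting the fee for everyone. The factor $4/e$ is a worst case, which we approach with $\alpha$ small and $v$ and $c$ smaller still.

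\section{Technology and Policy Implications}\label{s:pol}

Unlike a platform, the planner values the surplus that errors take from inframarginal users.

\begin{proposition}\label{p:plan}
\textbf{(The planner's choice of technology)}
\begin{enumerate}
\item[(i)] In every market, $\big(W_k^*-W(1)\big)/(\frac12+k)$ is nondecreasing in $k$. Hence $W_k^*$ is nondecreasing in $k$, and it is strictly increasing once it exceeds $W(1)$.
\item[(ii)] If $u$ is concave, no rule yields welfare above $W^*$. This remains true if the planner can also dictate who joins.
\end{enumerate}
\end{proposition}

Part (i) proves LYZ's Proposition 8 for all markets and adds a rate: the welfare gain from moderation grows at least in proportion to the probability of a correct decision. Part (ii) shows that, for concave $u$, the planner's preference for perfect technology does not depend on the kind of error.

The subscription platform's preference does depend on it. In the baseline market, platforms under both revenue models strictly prefer a slightly noisy score, while the planner never does. A shift from advertising to subscription therefore limits the private return to inconsistent enforcement, but does not remove it. An audit should also record where errors occur as well as how often. A subscription platform has no reason to keep errors that strike all posts equally, but it may profit from errors concentrated near its standard.

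\section{Conclusion}\label{s:con}

For flat errors, the LYZ conclusions hold in every market we consider, and the preference of an ad-supported platform is settled by an exact cutoff. Once other errors are allowed, both revenue models can reward inaccuracy. In the baseline market they differ in the size of the reward, which is at most a factor $4/e$ under subscription and unbounded under advertising.

Two questions remain open. The best subscription constant over all markets lies between $4/e$ and $2$, and we have not determined it. LYZ also observe numerically that $\pi^{S*}_k$ is nondecreasing in $k$ in the baseline market. We prove that its maximum is at $k=\frac12$, but not this monotonicity, which by Proposition \ref{p:sub}(ii) fails in some other markets. It would also be useful to let users change what they post in response to a graded rule.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
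\item Anderson, S. P. and Renault, R. (2003). Efficiency and surplus bounds in Cournot competition. \emph{Journal of Economic Theory}, 113(2):253--264.
\item Bao, Y. and Liu, J. (2025). Spiral of silence: How neutral moderation polarizes content creation. arXiv:2511.19680.
\item Deneckere, R. J. and McAfee, R. P. (1996). Damaged goods. \emph{Journal of Economics \& Management Strategy}, 5(2):149--174.
\item Dwork, C., Hays, C., Kleinberg, J., and Raghavan, M. (2023). Content moderation and the formation of online communities: A theoretical framework. arXiv:2310.10573.
\item Hojati, A. and Nault, B. R. Content moderation with shadowbanning. \emph{Information Systems Research}. doi:10.1287/isre.2024.1140.
\item Liu, Y., Yildirim, T. P., and Zhang, Z. J. (2021). Social media, content moderation, and technology. arXiv:2101.04618.
\item Liu, Y., Yildirim, P., and Zhang, Z. J. (2022). Implications of revenue models and technology for content moderation strategies. \emph{Marketing Science}, 41(4):831--847.
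\item Madio, L. and Quinn, M. (2025). Content moderation and advertising in social media platforms. \emph{Journal of Economics \& Management Strategy}, 34(2).
\item Schmeidler, D. (1973). Equilibrium points of nonatomic games. \emph{Journal of Statistical Physics}, 7:295--300.
\item Si, S. and Zhou, Y. (2026). Pitfall of precision in noisy signaling. arXiv:2605.13039.
\end{list}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix: Proofs of Lemmas and Propositions}

\begin{proof}[\bf Proof of Lemma \ref{l:eq}]
Let $\varphi=sA-\delta-p$, so that $U-p=\varphi-D$.

Existence is of the kind familiar from nonatomic games (Schmeidler, 1973), and we give a direct argument. Let $\psi_n(z)=\min\{1,(1+nz)^+\}$. Since $\psi_n$ is Lipschitz, Picard iteration yields a solution of
\[
D_n(x)=\int_x^1t\,s(t)\,\psi_n\big(\varphi(t)-D_n(t)\big)\,dF(t).
\]
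Along a subsequence, $\rho_n=\psi_n(\varphi-D_n)$ converges weak$^*$ in $L^\infty(F)$ to a profile $\rho$. Then $D_n$ converges pointwise to the function $D$ associated with $\rho$. Where $\varphi>D$ we eventually have $\rho_n=1$, and where $\varphi<D$ we eventually have $\rho_n=0$. By dominated convergence, $\rho$ takes these values almost everywhere on the two sets, so it is an equilibrium.

For uniqueness, let $\rho_1$ and $\rho_2$ satisfy the equilibrium conditions on $[a,1]$, and suppose $D_1(x_0)>D_2(x_0)$ for some $x_0\ge a$. Both functions are continuous and vanish at $1$, so there is a first point $x_1>x_0$ at which they agree. Almost everywhere on $[x_0,x_1)$, $\rho_1>0$ implies $\varphi\ge D_1>D_2$ and hence $\rho_2=1$. Thus $\rho_1\le\rho_2$ there, and
\[
D_1(x_0)-D_2(x_0)=\int_{x_0}^{x_1}t\,s\,(\rho_1-\rho_2)\,dF\le0,
\]
a contradiction. By symmetry, $D_1=D_2$ on $[a,1]$. Differentiating gives $\rho_1=\rho_2$ almost everywhere on $\{s>0\}$. On $\{s=0\}$ we have $\varphi<0$, so both profiles vanish.
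\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:flat}]
Define the upper segment by \eqref{eq:up} and then the lower segment by \eqref{eq:low}, with $b=1$ or $a=y$ if the segment is empty. The left-hand sides are continuous and nondecreasing in $x$, so the segments have the stated form. By \eqref{eq:U}, the left-hand sides are the utilities of the users in the segments, who are therefore willing to join.

A user at $x<a$ has $D(x)=D(a)$ and $V(x)\le V(a)$. Her utility is at most the left-hand side of \eqref{eq:low} at $a$, which is at most $p$ when $a>0$. The same argument, with \eqref{eq:up} at $b$, applies to $y<x<b$. The profile is thus an equilibrium, and it is the only one by Lemma \ref{l:eq}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:ad}]
Write $N^*=\pi^{A*}<1$ and $m_0=\pi^A(1)\le N^*$. Note that $P(b,1)>0$ if and only if $M(b,1)<m_0$.

\medskip\noindent\textbf{Step 1: $0<Q(m)\le H(m)$ for $0<m<m_0$.}
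Let $[a^*,b^*]$ have mass $N^*$ and satisfy $P(a^*,b^*)\ge0$. Choose $y$ with $M(y,b^*)=m$. Then $y\le b_m$, and $Q(m)\ge P(a^*,y)>0$.

Now let $(a,y)$ attain $Q(m)$, and choose $y'$ with $M(y,y')=m$. The interval $[a,y']$ has mass $N^*<1$. If $P(a,y')$ were positive, we could enlarge this interval and keep $P$ positive, contradicting the definition of $N^*$. Hence
\[
Q(m)=P(a,y')+\int_y^{y'}t\,dF\le\int_y^{y'}t\,dF\le H(m).
\]

\noindent\textbf{Step 2: errors pay if and only if, for some $m\in(0,m_0)$,}
\begin{equation}\label{eq:crit}
\delta\,(\delta+H(m))<R(m)Q(m).
\end{equation}
For $\eps>0$, put $\theta=\eps/(1-\eps)\in(0,1]$. With $p=0$, conditions \eqref{eq:low} and \eqref{eq:up} become
\[
P(x,y)\ge\theta(\delta+H)\qquad\text{and}\qquad\theta P(x,1)\ge\delta.
\]
The lower segment therefore has mass at most $N^*$, and the upper segment has mass $m<m_0$. This proves $\pi^{A*}_k\le2N^*$.

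Suppose the total mass exceeds $N^*$. Then $m>0$, so $\theta\ge\delta/R(m)$. The lower segment $[a,y]$ has mass above $N^*-m>0$. Raising $a$ until the mass equals $N^*-m$ strictly raises $P(a,y)$. Thus $Q(m)>\theta(\delta+H(m))$, and \eqref{eq:crit} follows.

Conversely, suppose \eqref{eq:crit} holds. By Step 1, $\delta<R(m)$, so we may choose $\eps$ with $\theta=\delta/R(m)$. For every threshold in $[0,b_m]$, the upper segment is then $[b_m,1]$. A pair $(a,y)$ attaining $Q(m)$ satisfies $P(a,y)>\theta(\delta+H(m))$. Since $N^*<1$, we can enlarge $[a,y]$ slightly within $[0,b_m]$ and preserve this inequality. Take the right endpoint of the enlarged interval as the threshold. The whole interval joins, and the total mass exceeds $N^*$.

\medskip\noindent\textbf{Step 3: the cutoff.}
Let $d(m)$ be the positive root of $d(d+H(m))=R(m)Q(m)$. Condition \eqref{eq:crit} says $\delta<d(m)$, which gives \eqref{eq:cA} and $c^A>v$. Since $Q\le H\le1$, we have $d+d^2\le d+d^2/H\le R\le V(1)$. Hence $\sup_md(m)<V(1)$, that is, $c^A<u(1)+2v$.

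In the baseline market, $b_m=1-m$, which gives $H$ and $R$. Maximizing \eqref{eq:base} over $a\in[0,1-N^*]$, with $n=N^*-m$, gives
\[
Q(m)=v-\tfrac12n^2+(1-N^*)(\alpha-n)^+.
\]
Substituting $N^*=r$ yields the stated expression.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:sub}]
\textbf{Part (i).} Fix a fee $p$. If the lower segment has positive mass, \eqref{eq:low} gives $p\le(1-\eps)P(a,y)$. If the upper segment has positive mass, \eqref{eq:up} gives $p\le\eps P(b,1)$. In all cases,
\[
pN\le(1-\eps)P(a,y)M(a,y)+\eps P(b,1)M(b,1)\le(1-\eps)\pi^S(y)+\eps\,\pi^S(1).
\]
It follows that $\pi^{S*}_k\le\pi^{S*}-\eps\,(\pi^{S*}-\pi^S(1))$, which gives the remaining claims.

\medskip\noindent\textbf{Part (ii).} For small $\eta>0$, let $u(x)=x/2$, $v=\frac12$, and $c=\frac12+\eta$. Let $F$ have a positive density with mass $\frac23$ on $[0,\eta]$ (the moderates), mass $\frac13-\eta$ on $[1-\eta,1]$ (the extremists), and mass $\eta$ in between. The estimates below hold up to $O(\eta)$, uniformly in the threshold and fee, and we suppress these terms. Since $p\le1$ whenever anyone joins, revenue from the middle group is one such term.

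First take $\eps=0.333$ and $y=\eta$. Set the fee so that the upper segment has mass $\frac16$. By \eqref{eq:up}, $p=5\eps/6$. For a moderate, the left-hand side of \eqref{eq:low} exceeds $p$ by
\[
\frac{1-\eps}2-\frac\eps6-\frac{5\eps}6=\frac{1-3\eps}2>0.
\]
For small $\eta$ all moderates join, and profit is $25\eps/36=0.23125$.

Now take the smaller error rate $\eps=\frac5{16}$, with any threshold and fee. Let $n_1$ and $n_2$ be the masses of extremists in the lower and upper segments. By Lemma \ref{l:flat},
\begin{equation}\label{eq:ex1}
n_1>0\ \Rightarrow\ p\le(1-\eps)(1-n_1),\qquad n_2>0\ \Rightarrow\ p\le\eps(1-n_2).
\end{equation}
If no moderate joins, profit is at most $\frac29$, because $n(1-n)\le\frac29$ on $[0,\frac13]$. If a moderate joins the upper segment, profit is at most $p\le\eps/2<\frac29$. Otherwise a moderate joins the lower segment, and
\begin{equation}\label{eq:ex2}
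p\le(1-\eps)(\tfrac12-n_1)-\eps n_2.
\end{equation}
If $n_2=0$, profit is at most $(1-\eps)(\frac12-n_1)(\frac23+n_1)\le\frac{1-\eps}3=\frac{11}{48}$. If $n_2>0$, let $\theta=\eps/(1-\eps)=\frac5{11}$. Then \eqref{eq:ex1} and \eqref{eq:ex2} give
\[
N\le\frac23+\frac12-\frac p{1-\eps}+(1-\theta)\Big(1-\frac p\eps\Big)=\frac{113}{66}-\frac p\eps,
\]
so profit is at most $\frac\eps4\big(\frac{113}{66}\big)^2<\frac{11}{48}$.

Finally, suppose moderation is switched off. If no moderate joins, profit is again at most $\frac29$. If one does, all extremists join and $p\le\frac12-\frac13$. Since $\frac29<\frac{11}{48}<0.2292$, we obtain $\pi^{S*}_{0.167}>\pi^{S*}_{3/16}$ for all sufficiently small $\eta$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:noise}]
Let $0<f_0\le f\le\Lambda$, where $\Lambda$ is also a Lipschitz constant for $u$. Then $P$ is $2\Lambda$-Lipschitz in each argument. Fix a revenue model, and let $[a^*,b^*]$ and $p^*$ be an optimal user base and fee under perfect technology. We have $a^*<b^*$ and $0\le p^*\le P(a^*,b^*)$, so $0<\delta+p^*<A(b^*)$. Define
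\[
z^*=G^{-1}\Big(\frac{\delta+p^*}{A(b^*)}\Big),\quad
\kappa=\frac{b^*f_0\,(1-G(z^*+2))}4,\quad
\gamma=\min_{|z-z^*|\le2}G'(z),\quad
\eta=\frac{\gamma c}{4\Lambda}.
\]
The last three constants are positive and independent of $\sigma$.

Under subscription, take $[a,b]=[a^*,b^*]$ and $p=p^*+\kappa\sigma$. Under advertising, take $p=0$ and obtain $[a,b]$ by moving one endpoint of $[a^*,b^*]$ outward by $\kappa\sigma/(2\Lambda)$. This is possible for small $\sigma$ because $\pi^{A*}<1$. In both cases,
\begin{equation}\label{eq:slack}
p\le P(a,b)+\kappa\sigma.
\end{equation}
Let $z=G^{-1}((\delta+p)/A(b))$ and use the threshold $y=b+\sigma z$. Then $s(x)=G(z+(b-x)/\sigma)$, and $\varphi=sA-\delta-p$ vanishes at $b$. Take $\sigma$ small enough that $|z-z^*|\le1$, $\sigma\le\eta$, and $b-\sigma\ge\max\{a,b^*/2\}$. We check that $\rho=\mathbf 1_{[a,b]}$ satisfies the equilibrium conditions at every $x\in[a,1]$.

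\medskip\noindent\textbf{Case 1: $|x-b|\le\eta$.} Write
\[
\varphi(x)=(s(x)-s(b))A(x)+s(b)(A(x)-A(b)).
\]
We have $|s(x)-s(b)|\ge\gamma\min\{1,|x-b|/\sigma\}\ge\gamma|x-b|/\eta$ and $A\ge c$. The first term therefore has the sign of $b-x$ and absolute value at least $4\Lambda|x-b|$. The second has absolute value at most $\Lambda|x-b|$. Hence $\varphi(x)<0$ for $x>b$, and $\varphi(x)\ge3\Lambda(b-x)\ge D(x)$ for $x\le b$.

\medskip\noindent\textbf{Case 2: $x>b+\eta$.} Here $s(x)\le G(z^*+1-\eta/\sigma)\to0$. Since $\delta>0$, we have $\varphi(x)<0$ for all such $x$ once $\sigma$ is small.

\medskip\noindent\textbf{Case 3: $a\le x<b-\eta$.} Since $Z$ has a finite mean,
\[
1-s(x)\le1-G(z^*-1+\eta/\sigma)=o(\sigma).
\]
For $t\in[b-\sigma,b]$, we have $t\ge b^*/2$ and $1-s(t)\ge1-G(z^*+2)$. Hence $D(x)\le\int_x^bt\,dF-2\kappa\sigma$. By \eqref{eq:slack}, uniformly in $x$ and for small $\sigma$,
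\[
\varphi(x)-D(x)\ge P(x,b)-p+2\kappa\sigma-o(\sigma)\ge\kappa\sigma-o(\sigma)>0.
\]

By Lemma \ref{l:eq}, all of $[a,b]$ joins. Profit exceeds its value under perfect technology by at least $\kappa\sigma M(a^*,b^*)$ under subscription, and by at least $f_0\kappa\sigma/(2\Lambda)$ under advertising.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:opt}]
If $u$ is concave, then $A$ is concave with $A(0)>0$. Thus $A(x)/x$ is nonincreasing, and the hypothesis holds.

\medskip\noindent\textbf{Upper bound.} Take any rule and fee whose equilibrium has $N>0$. Let $d\mu=\rho\,dF$, let $a$ be the least point of the support of $\mu$, and let $b$ satisfy $M(a,b)=N$. The function $E=\delta+p+D$ is positive and absolutely continuous. By \eqref{eq:U}, participation implies $E\le sA\le A$ almost everywhere with respect to $\mu$. By continuity, $E(a)\le A(a)$. Moreover, for almost every $x$,
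\[
-\frac{E'(x)}{E(x)}=\frac{x\,s(x)\rho(x)f(x)}{E(x)}\ge\frac{x\,\rho(x)f(x)}{A(x)}.
\]
Integrating over $[a,1]$ gives
\begin{equation}\label{eq:log}
\ln\frac{A(a)}{\delta+p}\ge\int_a^1\frac t{A(t)}\,d\mu(t)\ge\int_a^b\frac t{A(t)}\,dF(t).
\end{equation}
The last inequality holds because $t/A(t)$ is nondecreasing, $\rho\le1$, and the two measures have the same mass. Thus $p\le\hat P(a,b)$ and $N=M(a,b)$, which bounds both profits as claimed. The maxima exist by compactness.

\medskip\noindent\textbf{Attainment.} Take $s=s_{a,b}$, which has values in $[0,1]$, and take $\rho=\mathbf 1_{[a,b]}$ on $[a,1]$. By \eqref{eq:graded}, $(sA)'=-xsf=D'$ almost everywhere on $[a,b]$. Hence $U$ is constant on $[a,b]$, with value $U(b)=\hat P(a,b)$. Above $b$, $U=-\delta<0$. By Lemma \ref{l:eq}, all of $[a,b]$ joins at any fee $p\in[0,\hat P(a,b)]$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:main}]
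For the upper bounds, fix a rule and a fee with $pN>0$. Let $d\mu=\rho\,dF$, let $a$ be the least point of the support of $\mu$, and now let $E=p+D$. By the second form of \eqref{eq:U}, $E\le sV\le V$ almost everywhere with respect to $\mu$. As in the preceding proof,
\begin{equation}\label{eq:EV}
E(a)\le V(a),\qquad-\frac{E'}E\ge\frac{x\rho f}V\quad\text{almost everywhere}.
\end{equation}

\noindent\textbf{Part (i).} We combine a Gr\"onwall-type comparison with the known fact that, under concave demand, monopoly revenue is at least half the area below the demand curve (see Anderson and Renault, 2003).

Let $T(x)=\mu([x,1])$ and fix $x$. For $0\le m\le T(x)$, let $B(m)=\int_x^yt\,dF$, where $y$ satisfies $M(x,y)=m$. The function $B$ is convex, and
\[
m\,(V(x)-B(m))=M(x,y)P(x,y)\le\pi^{S*}.
\]
Jensen's inequality gives
\[
\int_0^{T(x)}\big(V(x)-B(m)\big)\,dm\le T(x)\Big(V(x)-B\big(\tfrac12T(x)\big)\Big)\le2\pi^{S*}.
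\]
Since $\rho\le1$, $B(m)$ is at most the total extremeness of the lowest mass $m$ of participants above $x$. A participant at $t$ belongs to that group when $m\ge T(x)-T(t)$. Integrating over $m$ yields $\int_0^{T(x)}B(m)\,dm\le\int_x^1t\,T(t)\,d\mu(t)$. Therefore, for every $x$,
\[
T(x)V(x)\le Y(x)\equiv2\pi^{S*}+\int_x^1t\,T(t)\,d\mu(t).
\]
Together with \eqref{eq:EV}, this gives
\[
-\frac{E'}E\ge\frac{x\rho f}V\ge\frac{x\rho f\,T}Y=-\frac{Y'}Y.
\]
Integrating over $[a,1]$,
\[
\frac{V(a)}p\ge\frac{E(a)}{E(1)}\ge\frac{Y(a)}{Y(1)}\ge\frac{N\,V(a)}{2\pi^{S*}}.
\]
Hence $pN\le2\pi^{S*}$.

\medskip\noindent\textbf{Part (ii), the inequalities.} The strict inequality follows from Proposition \ref{p:noise}. In the baseline market, $t/V(t)$ is nondecreasing. Integrating \eqref{eq:EV} as in \eqref{eq:log} shows that $\hat\pi^S$ is at most the maximum over $0\le a\le b\le1$ of
\[
g(a,b)=(b-a)\,V(a)\,e^{-L},\qquad L=\int_a^b\frac t{\alpha t+v}\,dt.
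\]
From now on, let $(a,b)$ be a maximizer and let $n=b-a>0$. It is always feasible to lower $b$ or to raise $a$. The first-order conditions for $\ln g$ are therefore
\begin{equation}\label{eq:foc}
nb\le V(b),\qquad n(\alpha+a)\le V(a),
\end{equation}
with equality in the second condition if $a>0$.

\medskip\noindent\emph{Case 1: $a=0$.} By \eqref{eq:foc}, $\alpha n\le v$. Substituting $t=nz$,
\[
L\ge\frac{n^2}v\int_0^1\frac z{1+z}\,dz=(1-\ln2)\frac{n^2}v\ge\frac{3n^2}{10v}.
\]
Hence $g\le vn\,e^{-3n^2/(10v)}\le v^{3/2}\sqrt{5/(3e)}$. Serving $[0,\sqrt{2v/3}]$ with perfect technology gives $\pi^{S*}\ge(2v/3)^{3/2}$. Since $45e<128$,
\[
\Big(\frac g{\pi^{S*}}\Big)^2\le\frac{45}{8e}<\frac{16}{e^2}.
\]

\noindent\emph{Case 2: $a>0$.} Now $V(a)=n(\alpha+a)$ and $V(b)=n(2\alpha+a)$. The first condition in \eqref{eq:foc} becomes $n\le2\alpha$, so $\alpha>0$. Put
\[
\eta=\frac\alpha{\alpha+a}\in(0,1),\qquad\lambda=\frac n\alpha\in(0,2],\qquad\ell=\frac{\ln(1+\eta)}\eta.
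\]
Substituting $t=a+nz$,
\[
L=\int_0^1\frac{1-\eta+\lambda\eta z}{1+\eta z}\,dz=(1-\eta)\ell+\lambda(1-\ell).
\]
Serving the upper half of $[a,b]$ with perfect technology gives
\[
\pi^{S*}\ge\frac n2\Big[V(a)+\frac{\alpha n}2-\frac n2\Big(a+\frac{3n}4\Big)\Big]
=\frac{nV(a)}4\Big(1+2\eta-\frac34\lambda\eta\Big).
\]
It therefore suffices to prove
\begin{equation}\label{eq:key}
e^{1-L}\le1+2\eta-\tfrac34\lambda\eta.
\end{equation}
For fixed $\eta$, the left-hand side is convex in $\lambda$ and the right-hand side is affine. We need only check $\lambda=0$ and $\lambda=2$.

At $\lambda=0$, apply the inequality $\ln(1+w)\ge2w/(2+w)$, valid for $w\ge0$, with $w=\eta$ and with $w=2\eta$. Using $\eta\le1$ for the middle step,
\[
1-L\le1-\frac{2(1-\eta)}{2+\eta}=\frac{3\eta}{2+\eta}\le\frac{2\eta}{1+\eta}\le\ln(1+2\eta).
\]
At $\lambda=2$, Jensen's inequality gives
\[
1-L=(1+\eta)\ell-1=\int_0^1\ln(1+\eta z)\,dz\le\ln\Big(1+\frac\eta2\Big).
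\]
This proves \eqref{eq:key}. In both cases, $\hat\pi^S\le g\le\frac4e\pi^{S*}$.

\medskip\noindent\textbf{Part (ii), sharpness.} Since \eqref{eq:base} is affine in $a$, some optimal interval under perfect technology starts at $0$ or ends at $1$. Hence $\pi^{S*}=\max\{(2v/3)^{3/2},\pi^S(1)\}$.

Fix $\gamma>0$ and let $\alpha\downarrow0$. Choose $v$ so that $(2v/3)^{3/2}=(1+\gamma)\alpha^2/4$, and let $c=2v$. Then $v$, $c$, and $\delta$ are all $o(\alpha)$. Without moderation, a mass $m$ of users pays at most $\alpha+v-m+m^2/2$, which is positive only if $m\le2(\alpha+v)$. Therefore
\[
\pi^S(1)\le\max_{m\ge0}m\big(\alpha+v+2(\alpha+v)^2-m\big)=(1+o(1))\frac{\alpha^2}4.
\]
For small $\alpha$, the market lies in the LYZ range and $\pi^{S*}=(1+\gamma)\alpha^2/4$.

Uniformly on $[1-\alpha,1]$, we have $t=1+o(1)$ and $A(t)=(1+o(1))\alpha$. Thus $\hat P(1-\alpha,1)=(1+o(1))\alpha/e$, and Proposition \ref{p:opt} gives $\hat\pi^S\ge(1+o(1))\alpha^2/e$. It follows that
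\[
\liminf_{\alpha\downarrow0}\frac{\hat\pi^S}{\pi^{S*}}\ge\frac4{e(1+\gamma)}.
\]
Since $\gamma$ is arbitrary, the constant cannot be lowered.

\medskip\noindent\textbf{Part (iii).} The strict inequality follows from Proposition \ref{p:noise}. Take $\alpha=0$, so that $\pi^{A*}=\sqrt{2v}$. For $c\in(v,2v]$ close enough to $v$,
\[
\hat P(0,1)=c\,e^{-1/(2c)}-(c-v)>0.
\]
Proposition \ref{p:opt} then gives $\hat\pi^A=1$, and the ratio $1/\sqrt{2v}$ is unbounded as $v\downarrow0$. Without moderation, a positive fee is at most $v$ and attracts a mass of at most $2v$. Hence $\pi^S(1)\le2v^2<(2v/3)^{3/2}$ for small $v$, and these markets lie in the LYZ range.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:plan}]
\textbf{Part (i).} Fix $y$ and accuracies $k<k'$, with error rates $\eps>\eps'$. By Lemma \ref{l:flat},
\[
W_k(y)=(1-\eps)\,C+\int_y^1\big[\eps P(x,1)-(1-\eps)\delta\big]^+dF,\qquad
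C=\int_0^y\Big[P(x,y)-\frac{\eps(\delta+H)}{1-\eps}\Big]^+dF.
\]
Let $C'$ and $H'$ be the corresponding quantities at $k'$. By \eqref{eq:up}, the upper segment shrinks as the error rate falls. Hence $H'\le H$ and $C'\ge C$.

Let $[b,1]$ be the upper segment at $k$, let $m$ be its mass, and let $I=\int_b^1P(x,1)\,dF\le W(1)$. Then
\[
W_k(y)=(1-\eps)(C-\delta m)+\eps I,\qquad
W_{k'}(y)\ge(1-\eps')(C'-\delta m)+\eps'I.
\]
The inequality is obtained by restricting the upper integral at $k'$ to $[b,1]$ and dropping the positive part. Consequently,
\[
\frac{W_{k'}(y)-W(1)}{1-\eps'}\ge C'-\delta m-I-\frac{W(1)-I}{1-\eps'}
\ge C-\delta m-I-\frac{W(1)-I}{1-\eps}=\frac{W_k(y)-W(1)}{1-\eps}.
\]
Taking suprema over $y$ and then positive parts proves the claim.

\medskip\noindent\textbf{Part (ii).} Take any rule $s$ and any profile $\rho$, not necessarily an equilibrium. Let $w=s\rho$. Since $\delta>0$, $D\ge0$, and $\rho\ge w$, equation \eqref{eq:U} gives
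\[
\int U\rho\,dF\le\int(V-D)\,w\,dF
=\int Vw\,dF-\frac12\iint\max\{x,t\}\,w(x)w(t)\,dF(x)\,dF(t)\equiv J(w).
\]
The set of functions $0\le w\le1$ is weakly compact in $L^2(F)$. The functional $J$ is weakly continuous on it, because a bounded kernel defines a compact operator. So $J$ has a maximizer $w^*$. Define
\[
K(x)=\int\max\{x,t\}\,w^*(t)\,dF(t),\qquad\phi=V-K.
\]
The first-order condition is $\int\phi\,(w-w^*)\,dF\le0$ for all feasible $w$. Hence, almost everywhere, $w^*=1$ on $\{\phi>0\}$ and $w^*=0$ on $\{\phi<0\}$. The function $K$ is convex, with $K'(x)=\int_0^xw^*\,dF$, so $\phi$ is continuous and concave.

If $\phi$ is positive somewhere, then $\{\phi>0\}$ is an interval and $\phi$ has at most two zeros. In this case $w^*=\mathbf 1_{[a,b]}$ for some $a\le b$, and
\[
J(w^*)=\int_a^bP(x,b)\,dF(x)\le W(b)\le W^*.
\]
Otherwise $w^*$ vanishes outside $\{\phi=0\}$, which is an interval, a point, or empty. On this set $K=V$ is both convex and concave, so $K'$ is constant and $w^*=0$ almost everywhere. In this case $J(w^*)=0\le W^*$.
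\end{proof}

\end{document}
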